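# Self-Training under Mild Overparameterization: Interpolators Remove Label Noise in log\* n Generations

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear classifier that interpolates noisy labels from a Gaussian mixture has constant test error when the dimension is proportional to the sample size $n$, however strong the signal. We ask what happens when this classifier labels fresh inputs, a new max-margin classifier interpolates those labels, and the process repeats. Every student fits all the wrong labels it receives and could copy its teacher exactly. We prove that in the high-dimensional limit it is nevertheless strictly better than its teacher. This holds for every teacher that beats chance and every ratio of dimension to batch size. After $\log^* n+O(1)$ generations, where $\log^*$ is the iterated logarithm, the error has nearly the Bayes exponent, and it stays there for exponentially many generations. The count is optimal up to an additive constant among all ways of choosing linear interpolators. Thus label noise can be removed without a larger model, early stopping or explicit regularization.

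## 1 Introduction

Interpolating noisy labels can be harmless when the number of parameters $p$ is much larger than the sample size $n$ (Bartlett et al., 2020; Chatterji & Long, 2021). Wen, Teng and Zhang (2023) showed that this fails under *mild overparameterization*, where $r=p/n$ is constant. On a Gaussian mixture with a fraction $\rho$ of flipped labels, the max-margin classifier has clean test error at least $\exp(-O(r/\rho))$. They offer two remedies: enlarge the model, or stop training early.

Their bound takes in one error rate, that of the labels, and returns another, that of the classifier. This suggests feeding the output back in. Let the overfitted classifier label a new batch, train to interpolation on those labels, and repeat. *Does the damage done by the original label noise persist, grow or disappear?* Wen et al. mention self-training in their conclusion but do not analyze it.

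There are reasons to expect no improvement. Only the first labels are corrupted at random. All later mistakes are made by a linear classifier, so the student can learn them, and with unlimited data it reproduces its teacher. With limited data it also tilts in a random direction, which loses signal.

We show that the damage disappears, and we determine how long this takes (Theorem 3.1 and Table 1).

- Every generation is strictly better than the one before, whatever the noise rate $\rho<1/2$ and the ratio of dimension to batch size.
- After $\log^* n+O(1)$ generations the error is polynomially small, and it remains so for $e^{\Omega(n)}$ generations.
- No chain of linear interpolators is faster by more than a constant number of generations, even if it is chosen with knowledge of the distribution.

| Training rule | Interpolates | Clean test error | Source |
|---|---|---|---|
| Max-margin on noisy labels | yes | $\Omega(1)$ | Wen et al. (2023) |
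| Early stopping on noisy labels | no | $n^{-\Omega(1)}$ | Wen et al. (2023) |
| Any interpolators, $\log^* n-C$ generations | yes | at least $1/\log n$ | this paper |
| Max-margin, $\log^* n+C$ generations | yes | $n^{-\Omega(1)}$ | this paper |

*Table 1: Gaussian mixtures with $p=\Theta(n)$, a constant noise rate, and signal-to-noise ratio $\Omega(\sqrt{\log n})$.*

The first statement is the delicate one. For large batches, the signal that the student loses and the signal that it gains are both of order $r^2$, and they cancel exactly. The net gain is of order $r^4$ (Proposition 4.1). We prove that the gain is positive for every $r$ through an inequality for a pair of correlated Gaussians.

## 2 Related Works

Besides Wen et al. (2023), the closest works study iterated self-training on mixtures with fresh batches. Oymak & Gulcu (2021) analyze an averaging estimator. Frei et al. (2022) use weight-normalized gradient steps. From a teacher whose error is below a small constant, they reach excess error $\varepsilon$ in $\tilde O(p/\varepsilon)$ rounds. Takahashi (2022) derives replica predictions for ridge-regularized students. Both Takahashi and Kumar et al. (2020) point out that unregularized self-training can leave the teacher unchanged.

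Our students are unregularized interpolators. We allow any fixed initial advantage over chance and give matching bounds on the number of generations. On the other hand, those works cover bounded signal strength, and Frei et al. cover non-Gaussian noise. We do not.

**Benign overfitting in mixtures.** Chatterji & Long (2021) and Wang & Thrampoulidis (2020) treat heavy overparameterization. Hashimoto et al. (2025) and Tsigler et al. (2025) obtain bounds that, under label noise, stop improving once the signal is strong. Buna et al. (2026) prove minimax optimality of early stopping and a lower bound for interpolators. All of these concern one round of training.

**Students that beat their teachers.** Wu & Sahai (2024) prove weak-to-strong generalization for one heavily overparameterized interpolating student with better features than its teacher. In their regime a model cannot bootstrap itself. Das et al. (2025) show gains from retraining an averaging classifier on its own hard labels. Moniri & Hassani (2025) and Dang et al. (2026) study regularized students. In overparameterized regression, Wu, Yang & Sun (2026) find that iterated self-training removes noise but also forgets the signal. Degradation under recursive training is known more broadly as model collapse (Shumailov et al., 2024).

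**Asymptotics of the max-margin classifier.** Low-dimensional descriptions of this classifier go back to Gardner (1988) and Opper et al. (1990). Montanari et al. (2019) and Deng et al. (2019) prove such descriptions with Gordon's inequality. Proposition 3.1 adapts their method. Our contribution is the comparison of the student with its teacher, and the analysis of the iteration.

## 3 Self-Training under Mild Overparameterization

### 3.1 Gaussian Mixture Model

Let $y$ be uniform on $\{\pm1\}$ and let $x=y\mu+\epsilon\in\mathbb R^p$. Put $M=\|\mu\|$. Batch $0$ has $n_0$ labeled points, with each label flipped independently with a fixed probability $\rho\in(0,1/2)$. Batches $1,2,\dots$ each have $n$ unlabeled points. All points are independent, and limits are taken as $n\to\infty$.

**Assumption 1.**

- **A1.** The noise $\epsilon\sim\mathcal N(0,I_p)$ is independent of $y$.
- **A2.** $M\ge c\sqrt{\log n}$ for some fixed $c>0$.
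- **A3.** $p/n_0\to r_0\in(1,\infty)$ and $p/n\to r\in(0,\infty)$.

For batch $0$ these are the assumptions of Wen et al., with the noise scaled to unit variance. The later batches may be larger than the dimension.

Write $\varphi$ and $\Phi$ for the standard normal density and distribution function. We call $\langle w,\mu\rangle$ the *alignment* of a unit vector $w$. Its clean test error is $\mathcal L(w)=\Phi(-\langle w,\mu\rangle)$, and the Bayes error is $\Phi(-M)$.

### 3.2 Training Procedure

The *margin* of $w$ on a labeled batch $(x_i,\tilde y_i)$ is $\min_i\tilde y_i\langle w,x_i\rangle$. Let $w_0$ be the unit vector of maximal margin on batch $0$. For $j\ge1$, label batch $j$ by $\tilde y_i=\operatorname{sign}\langle w_{j-1},x_i\rangle$ and let $w_j$ be the unit vector of maximal margin on it.

Each batch is separable almost surely. Hence $w_j$ is the limiting direction of multi-pass SGD on the logistic loss with a small constant step (Nacson et al., 2019). Fresh inputs are needed, since an interpolator gives its own training set the labels it already had.

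One generation is described by a convex program in four variables. Let $G,N$ be independent standard normals. Let $s$ be a random sign of one of two kinds:

- **(a)** $s$ is independent of $(G,N)$, with $\mathbb P(s=-1)=\rho$, and $r$ below is replaced by $r_0$;
- **(b)** $s=\operatorname{sign}(t+G)$, where $t>0$.

Define
$$D=\big(\kappa-s(b+RG+SN)\big)_+,\qquad \Psi(\kappa,b,R,S)=(\mathbb ED^2)^{1/2}-\sqrt r\,S,$$
and consider
$$\text{maximize }\kappa\quad\text{subject to}\quad\Psi(\kappa,b,R,S)\le0,\quad R^2+S^2\le1,\quad S\ge0.\tag{1}$$

**Proposition 3.1 (One generation).** *Program (1) has a unique solution $(\kappa^*,b^*,R^*,S^*)$. Assume A1, A3 and $M\to\infty$.*

*(a) In case (a), $b^*>0$ and $\langle w_0,\mu\rangle\to b^*$ in probability.*

*(b) Suppose a batch is labeled by an independent teacher whose alignment tends to $t>0$ in probability. Then, in probability, the student's alignment tends to $b^*$ and its inner product with the teacher tends to $R^*$, both taken from case (b). The function $T_r(t):=b^*$ is continuous in $t$.*

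### 3.3 Main Theorem

Let $\log^* n$ be the least number of times that $\exp$ must be applied to $1$ to reach at least $n$. A *chain of interpolators* is defined like $(w_j)$, except that each $w_j$ may be any unit vector with nonnegative margin on its batch. The choice may use $\mu$, but not later batches.

**Theorem 3.1.** *Let Assumption 1 hold and fix $\delta\in(0,1)$. There is a constant $C=C(\rho,r_0,r,\delta)$ such that the following statements hold.*

1. *There are numbers $\frac12>e_0>e_1>e_2>\cdots$, tending to zero and depending only on $(\rho,r_0,r)$, such that $\mathcal L(w_j)\to e_j$ in probability for every fixed $j$.*

2. *With probability tending to one, for all $j$ with $\log^* n+C\le j\le e^{n/C}$,*
$$\mathcal L(w_j)\le\Phi\big(-(1-\delta)M\big)\le n^{-(1-\delta)^2c^2/2}.$$

3. *For every chain of interpolators, with probability tending to one, for all $j\le\log^* n-C$,*
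$$\mathcal L(w_j)\ge1/\log n.$$

Since every $e_j$ is positive, each fixed generation overfits non-benignly, as generation $0$ does in Wen et al. The recovery takes an unbounded number of generations, but that number grows extremely slowly.

**Remark 1 (The role of the implicit bias).** The teacher is itself an interpolator of its labels, so the constant sequence $w_j=w_0$ is a chain of interpolators. The recovery therefore comes from margin maximization. Statement 3 shows that, among interpolators, this choice is optimal up to an additive constant.

## 4 The Size of the Gain

As $r\to0$ the student converges to its teacher, and the gain can be computed. Put $\psi_j(z)=\mathbb E(z+N)_+^j/j!$ for $j\ge1$. Let $\zeta_0\approx0.639$ be the positive root of $\psi_3(z)=z\psi_2(z)$.

**Proposition 4.1.** *For fixed $t>0$, as $r\to0$,*
$$T_r(t)-t\sim\left(\frac{r}{2\varphi(t)\psi_1(\zeta_0)}\right)^4\left(\frac{5-2\zeta_0^2}{40}\,t+\frac{\zeta_0^2}{24}\,t^3\right).$$

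To interpret this, let $\tau=S^*/R^*$ be the tangent of the angle between student and teacher. It is of order $r$. The student inherits alignment $R^*t$ from its teacher, a loss of $t\tau^2/2+O(\tau^4)$. Its component orthogonal to the teacher contributes $t\tau^2/2+O(\tau^4)$. So the sign of the gain is decided only at fourth order. In this regime, doubling the batch divides the gain by sixteen.

## 5 Challenges in Proving Theorem 3.1

We now state the three one-step results behind Theorem 3.1. They assume A1 and $p/n\to r$, and they need only $M\to\infty$ in place of A2. Throughout, $t$ and $t'$ are the alignments of the teacher and the student.

**Theorem 5.1 (Statement One).** *For all $r>0$ and $t>0$, we have $T_r(t)>t$.*

By Proposition 4.1, an argument that gives up a constant factor in either the loss or the gain cannot prove this. We instead use the optimality conditions of (1) to eliminate $r$, which leaves the following inequality.

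**Lemma 5.2.** *Let $X,Y$ be jointly Gaussian with common mean $t>0$, unit variances and correlation $R\in(0,1)$. Let $\kappa>0$, $s=\operatorname{sign}X$ and $D=(\kappa-sY)_+$. Then*
$$\mathbb E\big[|X|D\big]\le R\kappa\,\mathbb ED\quad\Longrightarrow\quad\mathbb E[sD]>0.$$

Here $X$ and $Y$ are the scores of the teacher and of an equally accurate student, and $D$ is proportional to the weight of a support vector. The conclusion says that correctly labeled support vectors outweigh wrongly labeled ones. The margin can then be increased by raising the alignment.

Theorem 5.1 controls only a bounded number of generations. After that the fraction of wrong labels tends to zero, and we need finite-sample bounds.

**Theorem 5.3 (Statement Two).** *Fix $\delta\in(0,1)$. There are $t_*\ge2$ and $c_1>0$, depending only on $(r,\delta)$, such that for large $n$ the max-margin student satisfies the following.*

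*(a) If $t\ge t_*$, then $t'\ge\min\{(1-\delta)M,e^t\}$ with probability at least $1-1/n$.*

*(b) If $t\ge\min\{(1-\delta)M,\sqrt n\}$, then $t'\ge(1-\delta)M$ with probability at least $1-e^{-c_1n}$.*

**Theorem 5.4 (Statement Three).** *There is $a_*=a_*(r)$ such that the following holds for large $n$. If $a_*\le a\le\log\log n$ and $t\le\sqrt a$, then with probability at least $1-1/n$ every interpolating student has $t'\le\sqrt{e^a}$.*

Both results reflect one mechanism. With $k$ wrong labels, the student's alignment is of order $\sqrt{n/k}$ until it saturates at $M$. An error rate $\varepsilon$ thus becomes $\exp(-\Theta(1/\varepsilon))$, and iterating this map builds a tower of exponentials. Theorem 5.4 uses the averaging argument of Wen et al., made uniform over the set of wrong labels because that set now depends on the inputs.

## 6 Conclusions and Discussions

Under mild overparameterization, the harm from interpolating noisy labels fades when max-margin classifiers are trained on one another's predictions. It is removed after $\log^* n\pm O(1)$ generations. Early stopping remains the cheaper remedy, since it needs no new inputs. Our result shows that margin maximization alone corrects errors that it was free to copy.

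Three questions remain open. First, for bounded $M$ the alignment cannot increase forever, and we do not know which starting points lead to improvement. Second, we use a fresh batch in every generation, although two batches that label each other in turn may suffice. Third, because of the cancellation in Section 4, Theorem 5.1 may be sensitive to the noise distribution. Our proof covers only isotropic Gaussian noise.

---

# Appendix

## A Detailed Proofs

For one batch, write $y_ix_i=\mu+z_i$, so that the $z_i$ are independent standard Gaussian vectors. Put $s_i=y_i\tilde y_i$, and let $k$ be the number of indices with $s_i=-1$. The margin of $w$ is $\min_is_i\langle w,\mu+z_i\rangle$. A teacher $w_T$ of alignment $t$ gives $s_i=\operatorname{sign}(t+\langle w_T,z_i\rangle)$, so $k\sim\operatorname{Bin}(n,\Phi(-t))$. For batch $0$, read $(n_0,r_0)$ for $(n,r)$.

Fix a plane $E$ that contains $\mu$ and the teacher, if there is one. Decompose $w=w_E+v$ with $v\perp E$. With independent standard Gaussian vectors $g\in\mathbb R^n$ and $h\in E^\perp$, define
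$$d_i(\kappa,w)=\kappa-s_i\big(\langle w_E,\mu+z_i\rangle+\|v\|g_i\big),\qquad\Psi_n(\kappa,w)=\frac{\|d(\kappa,w)_+\|-\|v\|\|h\|}{\sqrt n}.$$
Two claims from Appendix B are used throughout. Claim B.1 relates margin to alignment, and Claim B.2 relates the margin to $\Psi_n$.

### A.1 Proof of Proposition 3.1

**The program.** The function $\Psi$ is convex, continuous and positively homogeneous. Feasible points satisfy $\|(\kappa-sb)_+\|_{L^2}\le\sqrt r+1$. Both signs have positive probability, so the feasible points with $\kappa\ge0$ form a compact set.

Some feasible point has $\kappa>0$. In case (a) this follows from $\Psi(0,0,0,1)=2^{-1/2}-\sqrt{r_0}<0$. In case (b) we can even take $b=t$. Indeed, with $R=\sqrt{1-S^2}$ we have $s(t+RG)\ge R|t+G|-(1-R)t$, and dominated convergence gives
$$\Psi(0,t,R,S)/S\to-\sqrt r\qquad(S\downarrow0).\tag{2}$$

Every feasible point with $\kappa>0$ has $S>0$. Otherwise $s(b+RG)\ge\kappa$ almost surely. This is impossible by independence in case (a), and by considering $G$ near $-t$ in case (b).

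By homogeneity, every maximizer has $R^2+S^2=1$. The maximizers form a convex set, so they share the same $(R,S)$. Their $b$ must minimize $\mathbb ED^2$, since otherwise $\kappa$ could be increased. As a function of $b$, $\mathbb ED^2$ has derivative $-2\mathbb E[sD]$ and second derivative $2\mathbb P(D>0)>0$. So $b^*$ is unique. In case (a), $\mathbb E[sD]=(1-2\rho)\mathbb E(\kappa+N)_+>0$ at $b=0$, and hence $b^*>0$.

Since $S^*>0$,
$$\Psi(\kappa,b^*,R^*,S^*)<0\quad\text{for all }\kappa<\kappa^*.\tag{3}$$
In case (b), $\Psi$ is jointly continuous in $t$ and its arguments. If $t_m\to t$, the solutions for $t_m$ are bounded, and their limit points are feasible for $t$. By (3), these limit points have $\kappa\ge\kappa^*$. Uniqueness now shows that $T_r$ is continuous.

**Convergence.** By conditioning, it suffices in case (b) to treat deterministic teachers with alignments $t_n\to t$. Take an orthonormal basis $f_1,f_2$ of $E$, where $f_1$ is the teacher in case (b) and $f_1\perp\mu$ in case (a). Then $|\langle f_2,\mu\rangle|\to\infty$.

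The ratio $k/n$ converges to a number in $(0,1)$. By Claim B.1, there is a constant $B>|b^*|$ such that the student's alignment lies in $[-B,B]$ with probability tending to one.

On $W=\{\|w\|\le1,\ |\langle w,\mu\rangle|\le B\}$ we have $\langle w,f_2\rangle\to0$ uniformly, so this coordinate contributes $o_{\mathbb P}(1)$ to $\Psi_n$ through the noise. The rest of $\Psi_n$ depends only on
$$\pi(w)=\big(\langle w,\mu\rangle,\langle w,f_1\rangle,\|v\|\big)$$
and is Lipschitz in $\pi(w)$ with constant $O_{\mathbb P}(1)$. The law of large numbers on a finite net gives, for each $\kappa$,
$$\sup_{w\in W}\big|\Psi_n(\kappa,w)-\Psi(\kappa,\pi(w))\big|\to0\quad\text{in probability}.\tag{4}$$

Fix $\varepsilon>0$. Let $\Theta$ be the compact set of $(b,R,S)$ with $|b|\le B$, $R^2+S^2\le1$ and $S\ge0$ at distance at least $\varepsilon$ from $(b^*,R^*,S^*)$. Uniqueness gives $\min_\Theta\Psi(\kappa^*,\cdot)>0$, so also $\min_\Theta\Psi(\kappa,\cdot)>0$ for some $\kappa\in(0,\kappa^*)$. By (4) and Claim B.2(i), with probability tending to one, no $w\in W$ with $\pi(w)\in\Theta$ has margin above $\kappa$.

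On the other hand, there are deterministic unit vectors $w\in W$ with $\pi(w)\to(b^*,R^*,S^*)$. By (3), (4) and Claim B.2(ii), the maximal margin is at least $(\kappa+\kappa^*)/2$ with probability tending to one. So the student has $\pi(w)\notin\Theta$. ∎

### A.2 Proof of Theorem 5.1

Put $P=\mathbb P(D>0)$. For $S>0$, Gaussian integration by parts gives $\mathbb E[sND]=-SP$. At a point with $S>0$ and $\Psi=0$, that is, with $\mathbb ED^2=rS^2$, it follows that
$$\sqrt r\,S\,\nabla\Psi=\big(\mathbb ED,\ -\mathbb E[sD],\ -\mathbb E[sGD],\ -(r-P)S\big).\tag{5}$$
Expanding one factor of $D$ in $\mathbb ED^2$ gives
$$(r-P)S^2=\kappa\,\mathbb ED-b\,\mathbb E[sD]-R\,\mathbb E[sGD].\tag{6}$$

Suppose that $b^*\le t$. Let $(\kappa,t,R,S)$ solve (1) under the extra constraint $b=t$. By (2), $\kappa>0$, and so $S>0$. Since $\kappa$ cannot be increased, $\Psi=0$ at this point and $(R,S)$ minimizes $\Psi(\kappa,t,\cdot,\cdot)$ over the half-disc.

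No feasible point has both $b>t$ and first coordinate above $\kappa$. If one did, the segment from it to the global maximizer would meet $\{b=t\}$ at a feasible point with first coordinate above $\kappa$. This has two consequences.

- $R^2+S^2=1$. Otherwise we could multiply $(\kappa,t,R,S)$ by a number slightly above one.
- $\mathbb E[sD]\le0$. Otherwise, by (5), we could increase $b$ and then $\kappa$.

The gradient of $\Psi$ in $(R,S)$ is normal to the unit circle, so (5) gives $\mathbb E[sGD]=(r-P)R$. Then (6) gives $r-P=\kappa\,\mathbb ED-t\,\mathbb E[sD]$. With $X=t+G$ we obtain
$$\mathbb E\big[|X|D\big]=t\,\mathbb E[sD]+\mathbb E[sGD]=R\kappa\,\mathbb ED+(1-R)\,t\,\mathbb E[sD]\le R\kappa\,\mathbb ED.$$
The left side is positive, so $R\in(0,1)$. Lemma 5.2 with $Y=t+RG+SN$ now gives $\mathbb E[sD]>0$, a contradiction. ∎

### A.3 Proof of Lemma 5.2

Put
$$\sigma=\sqrt{\frac{1-R}2},\quad U=\frac{X+Y}{2\sigma},\quad V=\frac{X-Y}{2\sigma},\quad K=\frac\kappa\sigma,\quad q=\frac{1-R}{1+R},\quad\lambda=\frac{qt}\sigma.$$
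The density of $(U,V)$ is proportional to $e^{\lambda U-qU^2/2}\varphi(V)$. Fold the region $X<0$ onto $X>0$ by $(U,V)\mapsto(-U,-V)$. Let $\omega$ be the measure
$$d\omega=(V+K-U)\,e^{-qU^2/2}\varphi(V)\,dU\,dV\quad\text{on}\quad\{-V<U<V+K\}.$$
Up to positive factors, $\mathbb E[sD]$ and $\mathbb E[(|X|-R\kappa)D]$ equal, respectively,
$$H=\int\sinh(\lambda U)\,d\omega,\qquad J=\int(U+V-RK)\cosh(\lambda U)\,d\omega.$$
We must show that $J\le0$ implies $H>0$. For large $K$ we argue at each fixed $U$, and for small $K$ at each fixed $V$.

**Case 1: $K\ge\sqrt3$.** Let $F(U)=\int_{-U}^\infty(V+K-U)_+\varphi(V)\,dV$. Then
$$H=\int_0^\infty\sinh(\lambda U)\,e^{-qU^2/2}\,[F(U)-F(-U)]\,dU,$$
so it suffices to show that $F(U)>F(-U)$ for $U>0$. Let $m(U)=\Phi(-U)/\varphi(U)$. Splitting the integral at $V=U$ and substituting $V=U-x$ below that point gives
$$\frac{F(U)-F(-U)}{\varphi(U)}=\int_0^{\min(K,2U)}(K-x)\,e^{Ux-x^2/2}\,dx-2U\,m(U).$$
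The right side increases with $K$, so we may take $K=\sqrt3$.

The Mills ratio satisfies $m'=Um-1\in(-1,0)$ for $U>0$. Thus $m$ decreases, $U+m(U)$ increases, and $Um(U)<1$. Also $m(K/2)=0.70\ldots<K/2$.

If $U\le K/2$, the exponential is at least one, so the integral is at least $2U(K-U)$. This exceeds $2Um(U)$ because $U+m(U)\le K/2+m(K/2)<K$.

If $U>K/2$, the inequality $e^z\ge1+z$ bounds the integral below by
$$\frac{K^2}2+\frac{UK^3}6-\frac{K^4}{24}=\frac98+\frac{\sqrt3}2\,U.$$
Each of the last two terms exceeds $Um(U)$. So $H>0$ in this case.

**Case 2: $K<\sqrt3$.** Put $\gamma=\lambda K/2$ and $a=qK^2/4$. Then
$$R=\frac{1-q}{1+q}\le e^{-2q}\le e^{-8a/3}.\tag{7}$$
We prove that $J+RK\coth(\gamma)\,H>0$, which is enough. Note that
$$\coth(\gamma)\sinh(\lambda U)-\cosh(\lambda U)=\frac{\sinh(\lambda U-\gamma)}{\sinh\gamma}.$$
Fix $V>-K/2$, and substitute $U=K(1+x)/2$ and $V=K(\ell-1)/2$. The integral over $U$ in $J+RK\coth(\gamma)H$ becomes a positive multiple of
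$$I=\int_{-\ell}^{\ell}\left[(\ell^2-x^2)\cosh(\gamma+\gamma x)+2R(\ell-x)\frac{\sinh\gamma x}{\sinh\gamma}\right]e^{-ax-ax^2/2}\,dx.$$
We show that $I>0$ for every $\ell>0$.

Pair $x$ with $-x$, and put $f(x)=Re^{ax}\sinh(\gamma x)/\sinh\gamma$. For the first term,
$$\cosh(\gamma+\gamma x)e^{-ax}+\cosh(\gamma-\gamma x)e^{ax}=e^{\gamma x}\cosh(\gamma-ax)+e^{-\gamma x}\cosh(\gamma+ax)\ge2\cosh\gamma x.$$
For the second term and $0\le x\le\ell$, the bounds $\sinh(ax)\le axe^{ax}$ and $2x\le\ell+x$ give
$$(\ell+x)e^{ax}-(\ell-x)e^{-ax}=2xe^{ax}+2(\ell-x)\sinh ax\le e^{ax}\big[2x+a(\ell^2-x^2)\big].$$
Therefore
$$\frac I2\ge\int_0^\ell\big[(\ell^2-x^2)(\cosh\gamma x-af)-2xf\big]e^{-ax^2/2}\,dx.$$
The function $(\ell^2-x^2)f(x)e^{-ax^2/2}$ vanishes at both endpoints. Integration by parts therefore replaces $2xf$ by $(\ell^2-x^2)(f'-axf)$, and
$$\frac I2\ge\int_0^\ell(\ell^2-x^2)\cosh(\gamma x)\,[1-Q(x)]\,e^{-ax^2/2}\,dx,$$
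where
$$Q(x)=\frac{f'+a(1-x)f}{\cosh\gamma x}=\frac{Re^{ax}}{\sinh\gamma}\big[\gamma+a(2-x)\tanh\gamma x\big].$$

It remains to check that $Q(x)<1$ for all $x>0$. For $x\le2$, we use $\tanh\gamma x\le\gamma x$, $\gamma\le\sinh\gamma$ and (7):
$$Q(x)\le Re^{ax}\big[1+ax(2-x)\big]\le e^{a(-8/3+3x-x^2)}\le e^{a(-8/3+9/4)}<1.$$
For $x>2$, we use $\tanh\gamma x\ge\tanh\gamma$ and then $z\le e^{z-1}$:
$$Q(x)\le\frac{Re^{ax}}{\cosh\gamma}\big[\gamma\coth\gamma+2a-ax\big]\le Re^{2a}\,\frac{e^{\gamma\coth\gamma-1}}{\cosh\gamma}.$$
The function $\log\cosh\gamma-\gamma\coth\gamma+1$ tends to zero as $\gamma\downarrow0$, and its derivative is $(\gamma-\tanh\gamma)/\sinh^2\gamma\ge0$. Hence the last fraction is at most one, and $Q(x)\le Re^{2a}<1$ by (7). ∎

### A.4 Proof of Theorem 5.3

Put $\theta=\sqrt{\delta r}/8$, and choose $A_1\ge0$ with $\mathbb E(|N|-A_1)_+^2\le\theta^2/4$. Put $A_2=A_1+\sqrt2A$, where $A$ is the constant of Claim B.1. We take $t_*$ large in terms of $(r,\delta)$. Note that $M\ge t$.

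We first show that for every $B\in[t_*/2,(1-\delta/2)M]$,
$$\mathbb P(t'<B-A_2)\le3\,\mathbb P(k>\theta^2n/B^2)+e^{-c'n},\tag{8}$$
where $c'=c'(r,\delta)>0$.

Take a unit vector $w=(B/M^2)\mu+v$ with $v\perp E$, so that $\|v\|^2\ge\delta/2$. Put $\kappa=B-A_1>0$. Then $d_i(\kappa,w)=\kappa-s_i(B+\xi_i)$, where the variables $\xi_i=(B/M^2)\langle\mu,z_i\rangle+\|v\|g_i$ are i.i.d. standard normal. Whatever their dependence on the signs,
$$\|d(\kappa,w)_+\|\le2B\sqrt k+\|(|\xi|-A_1)_+\|.$$
By Gaussian concentration, outside an event of probability $e^{-\Omega(n)}$ the last norm is at most $\theta\sqrt n$ and $\|h\|^2\ge rn/2$. The latter gives $\|v\|\|h\|\ge4\theta\sqrt n$. If also $k\le\theta^2n/B^2$, then $\Psi_n(\kappa,w)\le-\theta$.

Claim B.2(ii) now bounds the probability that the maximal margin is below $\kappa$. When the margin is at least $\kappa$ and $k\le\theta^2n/B^2\le n/2$, Claim B.1 gives $t'\ge B-A_2$. This proves (8).

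**Part (a).** Take $B=\min\{(1-\delta/2)M,2e^t\}$. For large $t_*$ we have $B-A_2\ge\min\{(1-\delta)M,e^t\}$. With $m=\lfloor\theta^2n/B^2\rfloor+1$,
$$\mathbb P(k\ge m)\le\left(\frac{en\,\Phi(-t)}m\right)^m\le\left(\frac{4e^{1+2t-t^2/2}}{\theta^2}\right)^m\le e^{-mt^2/4}.\tag{9}$$
If $t\ge\frac14\log n$, this is at most $e^{-(\log n)^2/64}$. Otherwise $B^2\le4\sqrt n$, and it is at most $e^{-\theta^2\sqrt n/4}$. Both bounds are $o(1/n)$.

**Part (b).** Take $B=(1-\delta/2)M$. If $t\ge\sqrt n$, then $\mathbb P(k\ge1)\le ne^{-n/2}$. If $t\ge(1-\delta)M$, then for large $n$ we have $t\ge t_*$ and $B\le2e^t$. So (9) applies, with $mt^2\ge\theta^2(1-\delta)^2n$. In both cases (8) gives the claim. ∎

### A.5 Proof of Theorem 5.4

Choose $a_*\ge1$ so that
$$\Phi(-\sqrt a)\ge2A^2e^{-a}\quad\text{for all }a\ge a_*.\tag{10}$$
Then $\mathbb Ek\ge2A^2ne^{-a}\ge n/\log n$. By the Chernoff bound, $k\ge A^2ne^{-a}$ outside an event of probability $e^{-n/(8\log n)}$. Claim B.1 then gives $t'\le A\sqrt{n/k}\le e^{a/2}$ for every interpolator. ∎

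### A.6 Proof of Theorem 3.1

**Statement 1.** Let $t_0>0$ be the limit in Proposition 3.1(a), and put $t_{j+1}=T_r(t_j)$. By induction, $\langle w_j,\mu\rangle\to t_j$ in probability. By Theorem 5.1 the sequence $(t_j)$ is strictly increasing. It is unbounded, because a finite limit would be a positive fixed point of the continuous map $T_r$. Take $e_j=\Phi(-t_j)$.

**Statement 2.** Choose $j_0$ with $t_{j_0}>t_*$. With probability tending to one, $\langle w_{j_0},\mu\rangle\ge t_*$. Apply Theorem 5.3(a) to each of the next $\log^* n$ generations, conditionally on the past. Outside an event of probability $(\log^* n)/n$, the alignment is then at least $\min\{(1-\delta)M,n\}$. Theorem 5.3(b) and a union bound over the next $e^{c_1n/2}$ generations finish the proof.

**Statement 3.** With probability tending to one, batch $0$ has at least $\rho n_0/2$ wrong labels. By Claim B.1, $\langle w_0,\mu\rangle\le\sqrt{a_0}$ for a constant $a_0\ge a_*$. Put $a_{j+1}=e^{a_j}$. For $j\le\log^* n-\log^* a_0-3$ we have $a_{j+2}\le n$, that is, $a_j\le\log\log n$. By Theorem 5.4 and a union bound, with probability tending to one $\langle w_j,\mu\rangle\le\sqrt{a_j}$ for all these $j$. Then (10) gives $\mathcal L(w_j)\ge e^{-a_j}\ge1/\log n$. ∎

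### A.7 Proof of Proposition 4.1

**A sufficient condition for optimality.** Let $X=t+G$. Suppose that $\kappa,R,S>0$, that $R^2+S^2=1$, and that
$$\mathbb E[sD]=0,\qquad\mathbb E[(|X|-R\kappa)D]=0.\tag{11}$$
Define $r=\mathbb ED^2/S^2$. Then $\mathbb E[sGD]=R\kappa\,\mathbb ED$, and (6) gives $r-P=\kappa\,\mathbb ED$. By (5), $\nabla\Psi$ is a positive multiple of $(1,0,-\kappa R,-\kappa S)$. By convexity, every feasible $(\kappa',b',R',S')$ satisfies $\kappa'\le\kappa(RR'+SS')\le\kappa$. So the point solves (1) for this $r$.

**Solving (11).** Put $\psi_0=\Phi$ and $\psi_{-1}=\varphi$. We use
$$\psi_j'=\psi_{j-1},\qquad j\psi_j(z)=z\psi_{j-1}(z)+\psi_{j-2}(z),\qquad\int_0^\infty u^j\psi_1(z-u)\,du=j!\,\psi_{j+2}(z).$$
The function $\psi_3-z\psi_2$ is positive at zero and has derivative $-z\psi_1$, so $\zeta_0$ exists and is unique.

Write $\tau=S/R$, $\kappa=S\zeta$, $b=Rt+S\beta$ and $|X|=\tau u$. Then (11) says that
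$$\sum_{s=\pm1}\int_0^\infty\chi\;\psi_1(\zeta-s\beta-u)\,e^{st\tau u-\tau^2u^2/2}\,du=0\qquad\text{for }\chi=s\text{ and for }\chi=u-\frac\zeta{1+\tau^2}.$$
These equations are smooth in $(\tau,\beta,\zeta)$. At $\tau=0$ they are solved by $(\beta,\zeta)=(0,\zeta_0)$, with Jacobian $-2\psi_1(\zeta_0)\operatorname{diag}(1,\zeta_0)$. The implicit function theorem gives a smooth solution for small $\tau$. By symmetry, $\beta$ is odd and $\zeta$ is even in $\tau$. The corresponding ratio is $r\sim4\varphi(t)\psi_3(\zeta_0)\tau$, which takes all small positive values.

With all $\psi_j$ evaluated at $\zeta$, Taylor expansion of the two equations gives
$$\beta\psi_1-\tau t\psi_3=-\tfrac16\beta^3\psi_{-1}+\tfrac12\tau t\beta^2\psi_1-\tau^2(t^2-1)\beta\psi_3+\tau^3(t^3-3t)\psi_5+O(\tau^5),$$
$$\zeta\psi_2-\psi_3=\tau^2\zeta\psi_2+\tfrac12\beta^2\psi_{-1}-\tau t\beta(2\psi_3-\zeta\psi_2)+\tau^2(t^2-1)(3\psi_5-\zeta\psi_4)+O(\tau^4).$$
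At $\zeta_0$ the recurrence gives
$$(\psi_{-1},\psi_1,\psi_3,\psi_4,\psi_5)=\psi_2\cdot\left(2\zeta_0^3,\ 2\zeta_0,\ \zeta_0,\ \frac{\zeta_0^2+1}4,\ \frac{\zeta_0(\zeta_0^2+5)}{20}\right).$$
In particular $r\sim2\varphi(t)\psi_1(\zeta_0)\tau$ and $\beta=\tau t/2+O(\tau^3)$. Up to the same error terms, the two right sides become
$$\tau^3\zeta_0\psi_2\left[-\frac{5+3\zeta_0^2}{20}\,t+\frac{\zeta_0^2}{120}\,t^3\right]\qquad\text{and}\qquad\tau^2\zeta_0\psi_2\left[\frac{5+\zeta_0^2}{10}+\frac{3\zeta_0^2}{20}\,t^2\right].$$
Add $\tau t/2$ times the second equation to the first. Since $\psi_1=3\psi_3-\zeta\psi_2$, the left side becomes $(\beta-\tau t/2)\psi_1$. Hence
$$\beta=\frac{\tau t}2+\tau^3\zeta_0^2\left(\frac{t^3}{24}-\frac t{20}\right)+O(\tau^5).$$
Finally, $S=\tau-\tau^3/2+O(\tau^5)$ and $1-R=\tau^2/2-3\tau^4/8+O(\tau^6)$, so
$$b-t=S\beta-(1-R)t=\tau^4\left[\frac t8+\zeta_0^2\left(\frac{t^3}{24}-\frac t{20}\right)\right]+O(\tau^6).\qquad∎$$

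## B Technical Lemmas

**Claim B.1 (Margin and alignment).** *Let $A=\sqrt r+3$. For large $n$, with probability at least $1-e^{-n/2}$, the following holds for every choice of signs. Every unit vector $w$ with margin at least $\kappa\ge0$ satisfies*
$$\kappa-A\sqrt{\frac n{n-k}}\le\langle w,\mu\rangle\le A\sqrt{\frac nk}.$$

*Proof.* With the stated probability, the matrix with rows $z_i$ has operator norm at most $\sqrt p+2\sqrt n\le A\sqrt n$. The mean of any $m$ of its rows then has norm at most $A\sqrt{n/m}$. Average the inequalities $s_i\langle w,\mu+z_i\rangle\ge\kappa$ over $\{s_i=1\}$ for the lower bound, and over $\{s_i=-1\}$ for the upper bound. ∎

The next claim uses Gordon's inequality (Gordon, 1988), in the form given by Thrampoulidis et al. (2015). Let $W\subset\mathbb R^p$ and $\Lambda\subset\mathbb R^n$ be compact, let $f$ be continuous, and let $\Gamma:E^\perp\to\mathbb R^n$ be a standard Gaussian matrix. Put
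$$\mathcal P(w,\alpha)=\langle\alpha,\Gamma v\rangle+f(w,\alpha),\qquad\mathcal A(w,\alpha)=\|v\|\langle g,\alpha\rangle+\|\alpha\|\langle h,v\rangle+f(w,\alpha).$$
Then, with no convexity assumption,
$$\mathbb P\Big(\min_W\max_\Lambda\mathcal P<0\Big)\le2\,\mathbb P\Big(\min_W\max_\Lambda\mathcal A\le0\Big),\qquad\mathbb P\Big(\max_\Lambda\min_W\mathcal P>0\Big)\le2\,\mathbb P\Big(\max_\Lambda\min_W\mathcal A\ge0\Big).$$
The second inequality is the first one applied to $-\mathcal P$, with the two variables exchanged. The component $w_E$ only indexes the processes.

**Claim B.2 (Margin comparison).**

*(i) For compact $W\subset\mathbb R^p$, the probability that some $w\in W$ has margin above $\kappa$ is at most $2\,\mathbb P(\min_W\Psi_n(\kappa,\cdot)\le0)$.*

*(ii) For a fixed unit vector $\bar w$, the probability that the maximal margin is below $\kappa$ is at most $2\,\mathbb P(\Psi_n(\kappa,\bar w)\ge0)$.*

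*Proof.* Condition on the signs and on the projections of the $z_i$ onto $E$. The projections of the vectors $-s_iz_i$ onto $E^\perp$ then form a standard Gaussian matrix. Take $\Lambda=\{\alpha\ge0,\ \|\alpha\|=1\}$ and
$$\mathcal P(w,\alpha)=\sum_i\alpha_i\big(\kappa-s_i\langle w,\mu+z_i\rangle\big).$$
After replacing $g_i$ by $-s_ig_i$, we have $\mathcal A(w,\alpha)=\langle\alpha,d(\kappa,w)\rangle+\langle h,v\rangle$.

(i) If some $w\in W$ has margin above $\kappa$, then $\min_W\max_\Lambda\mathcal P<0$. Now suppose that $\max_\Lambda\mathcal A(w,\cdot)\le0$ for some $w\in W$. Either $d_+=0$, or the choice $\alpha=d_+/\|d_+\|$ gives $\|d_+\|\le\|h\|\|v\|$. In both cases $\Psi_n(\kappa,w)\le0$.

(ii) Let $W=\{\bar w_E+v:v\perp E,\ \|v\|\le\|\bar v\|\}$, a convex subset of the unit ball. The batch is separable, so the maximal margins over the unit ball and the unit sphere agree. If this margin is below $\kappa$, the minimax theorem on the product of $W$ and the simplex gives a nonzero $\alpha\ge0$ with $\min_W\mathcal P(\cdot,\alpha)>0$. Rescaling $\alpha$ shows that $\max_\Lambda\min_W\mathcal P>0$. The choice $v=-\|\bar v\|h/\|h\|$ shows that $\max_\Lambda\min_W\mathcal A\le\sqrt n\,\Psi_n(\kappa,\bar w)$. ∎
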